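# A One-Potential Proof of the Convergence Rate of the Stochastic Conjugate Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic conjugate subgradient (SCS) algorithm of Zhang and Sen trains kernel support vector machines by adaptive sampling. Its main guarantee is an $O(1/\varepsilon^2)$ bound on the expected number of iterations before the search direction becomes shorter than $\varepsilon$. The original proof uses a supermartingale, a renewal process, optional stopping and Wald's equation. We replace these by one pathwise inequality, for a potential that adds a logarithmic penalty for small radii to the objective. Summing this inequality gives the bound under the hypotheses of the original proof, with a smaller leading constant.

## 1. Introduction

A kernel support vector machine predicts a label $W\in\{-1,1\}$ from a feature $Z$ through a feature map $\phi$. Given sampled features $z_i$, it is trained by minimizing

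$$
f(\alpha)=\tfrac12\|\beta\|^2+\mathbb E\big[\max\{0,\,1-W\langle\beta,\phi(Z)\rangle\}\big],\qquad \beta=\sum_i\alpha_i\phi(z_i). \tag{1.1}
$$

When the sample grows, $\alpha$ is padded with zeros, which changes neither $f(\alpha)$ nor $\|\alpha\|$. Note that $f\ge0$ and $f(0)=1$.

Zhang and Sen [8] minimize (1.1) with a sampled version of Wolfe's conjugate subgradient method [7]. Let $d_k$ be its search direction, and put $T_\varepsilon=\inf\{k\ge0:\|d_k\|<\varepsilon\}$. Their main result [8, Theorem 3.13] is

$$
\mathbb E[T_\varepsilon]\le\frac{p}{2p-1}\Big(\frac{2\zeta F_{\max}}{\Theta\varepsilon^2}+2\Big). \tag{1.2}
$$

Here $p>1/2$ is a lower bound on the probability that an iteration's samples are accurate, and $\zeta,\Theta$ are the constants in (2.1). The quantity $F_{\max}\ge f(0)=1$ is the largest objective value along the run. Three lines of earlier work bear on bounds of this kind.

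### 1.1. Renewal–reward analyses

The proof in [8] adapts the method of Blanchet, Cartis, Menickelly and Scheinberg [2]. Three lemmas and a four-case analysis show that the objective is a supermartingale. A random walk comparison bounds the time between returns of the search radius to its maximum, and optional stopping bounds the number of returns. Wald's equation then combines the two bounds. The sequel [9] refers back to this analysis.

### 1.2. Counting analyses

Cartis and Scheinberg [3] count iterations of several types in a setting with exact function values. Recently, Dzahini, Shashaani and Cartis [5, Theorem 2.1] obtained a counterpart of the bound in [2] without renewals, including a logarithmic term for the initial radius. This is the closest work to ours. It has two stages. A drift argument first bounds the expected sum of a function of the radii. A count then controls the iterations with small radius in terms of those with large radius.

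### 1.3. Drift analysis

Bounding a hitting time through a nonnegative potential with constant negative drift is classical; see, for example, He and Yao [6]. The idea of penalizing a small step size logarithmically in such a potential is taken from the analysis of an evolution strategy by Akimoto, Auger and Glasmachers [1].

### 1.4. Contributions

(1) We prove (1.2) from one inequality and one telescoping sum, without invoking any result from the works above. The objective and the radius are put on a common scale, so that every accurate iteration earns one unit of progress, whatever the radius. This removes the need for either a renewal stage or a counting stage.

(2) Our leading constant is smaller than that of (1.2) by the factor $4pF_{\max}>2$, and our bound covers every initial radius.

(3) Several hypotheses of (1.2) appear in the lemmas and proofs of [8] but not in the statement of the theorem. We collect them and add none. Two of them, concerning null steps and the initial radius, are easy to overlook. We show that (1.2) fails if either is simply dropped.

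Section 2 recalls the algorithm, §3 contains the proof, and §4 gives the two examples. Appendix A treats the differences between the pseudocode of [8] and the iteration analyzed there.

## 2. The Stochastic Conjugate Subgradient (SCS) Algorithm

Fix $\varepsilon,\kappa,\eta_2>0$, $\eta_1\in(0,1)$, $\gamma>1$, $m_1\in[\frac14,\frac12)$ and an integer $n>1$. Let

$$
0<C_1\le\frac{m_1}{2n},\qquad \Theta=\frac{C_1}{2},\qquad
\zeta=\max\Big\{4n\kappa,\ \eta_2,\ \frac{4\kappa}{C_1(1-\eta_1)}\Big\},\qquad
\delta_{\max}=\frac{\varepsilon}{\zeta}. \tag{2.1}
$$

The run starts from the incumbent $\hat\alpha_0=0$ and the radius $\Delta_0=\delta_0$, where $0<\delta_{\min}\le\delta_0\le\delta_{\max}$. Iteration $k$ has four components.

- **Function approximation.** Two sample averages stand in for $f$: a model $f_k$ and a validation function $\hat f_k$.

- **Direction finding.** Let $g_k$ be a sampled subgradient at the incumbent. Then $-d_k$ is the shortest vector on the segment joining $-d_{k-1}$ to $g_k$, with $d_0=-g_0$.

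- **Step size.** The line search returns either a *null step* $t_k=0$ or a step satisfying
$$
\Delta_k/n\le t_k\|d_k\|\le\Delta_k,\qquad f_k(\hat\alpha_k)-f_k(\alpha_k^+)\ge m_1t_k\|d_k\|^2, \tag{2.2}
$$
where $\alpha_k^+=\hat\alpha_k+t_kd_k$ is the trial point.

- **Update.** The iteration *succeeds* if
$$
\hat f_k(\hat\alpha_k)-\hat f_k(\alpha_k^+)\ge\eta_1\big(f_k(\hat\alpha_k)-f_k(\alpha_k^+)\big)
\quad\text{and}\quad \|d_k\|\ge\eta_2\Delta_k. \tag{2.3}
$$
In that case $\hat\alpha_{k+1}=\alpha_k^+$ and $\Delta_{k+1}=\min\{\gamma\Delta_k,\delta_{\max}\}$. Otherwise it *fails*, and $\hat\alpha_{k+1}=\hat\alpha_k$ and $\Delta_{k+1}=\max\{\Delta_k/\gamma,\delta_{\min}\}$.

**Remark 1.** (i) The indexing and the test (2.3) follow the analysis in [8, §3]. In particular, equality is accepted in the second condition, as in [8, Lemma 3.7]. (ii) The range of $C_1$ contains both values used in [8], namely $m_1/(2n)$ and $1/(8n)$.

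## 3. Convergence Properties

We first state the hypotheses. Lemma 3.2 then bounds the change of the potential in one iteration, and Theorem 3.3 sums that bound.

### 3.1. Stochastic Local Approximations

**Definition 3.1.** Let $I_k$ be the event that $|f_k-f|\le\kappa\Delta_k^2$ on the closed ball of radius $\Delta_k$ about $\hat\alpha_k$. Let $J_k$ be the event that $|\hat f_k-f|\le\varepsilon_F\Delta_k^2$ at both $\hat\alpha_k$ and $\alpha_k^+$. Put $B_k=I_k^c\cap J_k^c$.

As in [8, Theorem 3.9 and Corollary 3.10], we condition on a history $\mathcal F_{k-1}$ that determines $\Delta_k$, $\|d_k\|$ and the event $\{T_\varepsilon>k\}$. On that event we assume the following.

- **(A1)** The function $f$ is $L_f$-Lipschitz along the trial step, and $\varepsilon_F\le\min\{\kappa,\eta_1\eta_2C_1\}$.

- **(A2)** The step is not null, so (2.2) holds.

- **(A3)** For constants $p>1/2$ and $q\ge0$,
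$$
\mathbb P(I_k\cap J_k\mid\mathcal F_{k-1})\ge p,\qquad
\mathbb P(B_k\mid\mathcal F_{k-1})\le q,\qquad
2qL_f\le pC_1\|d_k\|.
$$

**Remark 2.** These are the hypotheses used in [8].

(i) (A1) combines the standing Lipschitz assumption with the conditions on $\varepsilon_F$ in Lemmas 3.7 and 3.8 there.

(ii) (A2) is a hypothesis of Lemmas 3.6 and 3.7, which the proof of Theorem 3.9 applies without exception for null steps.

(iii) The proof of Theorem 3.9 uses (A3) with $p=\mu_1\mu_2$ and $q=(1-\mu_1)(1-\mu_2)$, where $\mu_1,\mu_2$ are the probability bounds for $I_k,J_k$. The last inequality is the choice of $\mu_1,\mu_2$ made at the end of that proof.

(iv) Lemma 3.11 treats time $0$ as a renewal, which requires $\delta_0=\delta_{\max}$. We do not assume this.

### 3.2. Sufficient Decrease of a Potential

Define

$$
\Phi_k=Kf(\hat\alpha_k)+H_k\ \ge0,\qquad
K=\frac{\zeta}{C_1\varepsilon^2},\qquad
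H_k=\Big\lceil\log_\gamma\frac{\delta_{\max}}{\Delta_k}\Big\rceil .
$$

Thus $H_k$ is the number of consecutive successes needed to restore the full radius. An accurate iteration lowers $H_k$ by one unless the radius is already full. In that case, the choice of $K$ makes it lower $Kf$ by more than one.

**Lemma 3.2.** *Assume (A1) and (A2). Put $r_k=\zeta\|d_k\|\Delta_k/\varepsilon^2$ and $\Lambda_k=L_f/(C_1\|d_k\|)$. Then, for every $k<T_\varepsilon$,*

$$
\Phi_{k+1}-\Phi_k\le 1-\big(2+\tfrac12r_k\big)\mathbf 1_{I_k\cap J_k}+r_k\Lambda_k\mathbf 1_{B_k}. \tag{3.1}
$$

*Proof.* Let $a,u,v$ be the decreases of $f,f_k,\hat f_k$ from $\hat\alpha_k$ to $\alpha_k^+$, each divided by $\sigma=C_1\|d_k\|\Delta_k$. By (2.2) and the Lipschitz bound, $u\ge2$ and $a\ge-\Lambda_k$.

Since $\|d_k\|\ge\varepsilon\ge\zeta\Delta_k\ge\eta_2\Delta_k$, the iteration succeeds exactly when $v\ge\eta_1u$. The same inequalities give $\Delta_k^2/\sigma\le1/(C_1\zeta)$. Hence, by (2.1) and (A1),

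$$
\begin{aligned}
|u-a|&\le\frac{2\kappa}{C_1\zeta}\le\frac{1-\eta_1}{2}&&\text{on }I_k,\\
|v-a|&\le\frac{2\varepsilon_F}{C_1\zeta}\le\min\Big\{\frac{1-\eta_1}{2},\,2\eta_1\Big\}&&\text{on }J_k.
\end{aligned} \tag{3.2}
$$

In particular, $a\ge\frac32$ on $I_k$.

A failure leaves $f$ unchanged and raises $H_k$ by at most $1$. A success lowers $Kf$ by $K\sigma a=r_ka$. It also lowers $H_k$ by $1$, unless $\Delta_k=\delta_{\max}$, in which case $H_k$ is unchanged and $r_k\ge1$. Therefore

$$
\Phi_{k+1}-\Phi_k\le
\begin{cases}
1&\text{after a failure},\\
-r_ka+\min\{0,\,r_k-1\}&\text{after a success}.
\end{cases} \tag{3.3}
$$

On $I_k\cap J_k$ we have $v\ge u-(1-\eta_1)\ge\eta_1u$, so the iteration succeeds. Since $a\ge\frac32$, the increment is at most $-1-\frac12r_k$, which is (3.1).

Outside $I_k\cap J_k$, a failure satisfies (3.1) by (3.3). After a success the increment is at most $-r_ka$. This is nonpositive on $I_k$. It is also nonpositive on $J_k$, where $a\ge v-2\eta_1\ge\eta_1(u-2)\ge0$. On the remaining event $B_k$ it is at most $r_k\Lambda_k$. ∎

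### 3.3. Convergence Rate

**Theorem 3.3.** *Under (A1)–(A3),*

$$
\mathbb E[T_\varepsilon]\le\frac{K+H_0}{2p-1}
=\frac1{2p-1}\Big(\frac{\zeta}{2\Theta\varepsilon^2}+\Big\lceil\log_\gamma\frac{\delta_{\max}}{\delta_0}\Big\rceil\Big). \tag{3.4}
$$

*In particular, (1.2) holds when $\delta_0=\delta_{\max}$, and more generally whenever $\delta_0\ge\gamma^{-K}\delta_{\max}$.*

*Proof.* The variables $r_k$ and $\Lambda_k$ are $\mathcal F_{k-1}$-measurable. On $\{T_\varepsilon>k\}$, Lemma 3.2 and (A3) therefore give

$$
\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_{k-1}]\le1-2p-r_k\big(\tfrac12p-q\Lambda_k\big)\le1-2p.
$$

These increments are integrable, being at most $KL_f\delta_{\max}+1$ in absolute value. Multiply by $\mathbf 1_{\{T_\varepsilon>k\}}$, take expectations and sum over $k<N$:

$$
0\le\mathbb E\big[\Phi_{\min\{N,T_\varepsilon\}}\big]\le\Phi_0-(2p-1)\sum_{k<N}\mathbb P(T_\varepsilon>k).
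$$

As $N\to\infty$ the sum tends to $\mathbb E[T_\varepsilon]$. Since $\Phi_0=K+H_0$, this proves (3.4).

If $\delta_0\ge\gamma^{-K}\delta_{\max}$, then $H_0\le K+1$. Using $p>\frac12$ and $F_{\max}\ge1$, we obtain

$$
K+H_0\le2K+1\le p\,(4KF_{\max}+2)=p\Big(\frac{2\zeta F_{\max}}{\Theta\varepsilon^2}+2\Big),
$$

which gives (1.2). ∎

**Remark 3.** (i) The comparisons of $a$, $u$ and $v$ in Lemma 3.2 are a normalized form of those in [8, Lemmas 3.6–3.8], which follow the pattern of [4]. The simplification lies in (3.1).

(ii) Finiteness of $T_\varepsilon$ is a conclusion here. The optional stopping step in [8, Lemma 3.12] takes it as given.

(iii) A null step raises $\Phi_k$ by at most $1$. Hence (A2) can be omitted if $I_k\cap J_k$ is replaced by $I_k\cap J_k\cap\{t_k>0\}$ in (A3) and (3.1).

## 4. Two Examples

Let the data consist of $m$ copies of one point $(z,1)$ with $\|\phi(z)\|=1$, as for a Gaussian kernel. Let every sample be the whole data set. Then

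$$
f=f_k=\hat f_k=\tfrac12s^2+\max\{0,1-s\},\qquad s=\alpha_1+\dots+\alpha_m .
$$

This function is Lipschitz on bounded sets, and we may take $\varepsilon_F=0$, $p=1$ and $q=0$. Fix $\varepsilon<1$. In both examples (A1) and (A3) hold and $F_{\max}=1$.

**Example 4.1 (null steps must be restricted).** Choose $m$ so that $m_1\sqrt m\,\delta_{\min}>n$. While the incumbent is $0$, the direction is $d_k=(1,\dots,1)$. A step satisfying (2.2) would lower $f$ by at least $m_1\sqrt m\,\delta_{\min}/n>1=f(0)$, which is impossible. So every step is null and $T_\varepsilon=\infty$.

**Example 4.2 (the initial radius must enter).** Take $m=1$ and $\eta_2>1$. For $\alpha\le1$ we have $f(\alpha)=\frac12+\frac12(1-\alpha)^2$.

Suppose that $d_k=1-\hat\alpha_k\ge\varepsilon$, as is the case for $k=0$. Any $t>0$ with $td_k\le\Delta_k$ satisfies $t<1$, because $\Delta_k<\varepsilon$. Such a step lowers $f$ by $(t-t^2/2)d_k^2\ge m_1td_k^2$, so the line search returns a non-null step. Moreover, $\hat\alpha_k\le\hat\alpha_{k+1}<1$, and the direction rule gives $d_{k+1}=1-\hat\alpha_{k+1}$.

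By induction, (A2) holds and stopping requires $\hat\alpha_k>1-\varepsilon$. Since $\hat\alpha_k\le\sum_{j<k}\gamma^j\delta_0<\gamma^k\delta_0/(\gamma-1)$,

$$
T_\varepsilon>\log_\gamma\frac{(\gamma-1)(1-\varepsilon)}{\delta_0}.
$$

This is unbounded as $\delta_{\min}$ and $\delta_0$ tend to $0$, while the right side of (1.2) stays fixed. The logarithmic term in (3.4) is therefore needed.

## 5. Conclusion

The convergence rate of the SCS algorithm follows from one fact: the nonnegative potential $Kf(\hat\alpha_k)+H_k$ loses at least $2p-1$ per iteration in expectation until time $T_\varepsilon$. The argument concerns the iteration bound only. The sample-size and optimality statements [8, Theorems 3.3 and 3.14] are separate results, which are neither used nor reproved here.

## Appendix A. Other readings of the algorithm

**The acceptance test.** Algorithm 1 of [8] enlarges the sample after the line search and tests $u'\ge\eta_1v$, where $u'$ is the decrease of the enlarged model divided by $\sigma$. The analysis there does not distinguish the two models and tests $v\ge\eta_1u$.

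Our proof also covers the printed test. Let $I_k$ require both models to be accurate, and let $B_k$ be the event that the line-search model is inaccurate. Outside $B_k$ we still have $a\ge\frac32$. On $I_k\cap J_k$, the estimates (3.2) give $u'\ge1$ and $v\le u'+(1-\eta_1)$. Hence

$$
\eta_1v\le\eta_1u'+(1-\eta_1)\le u',
$$

so the iteration succeeds, and (3.1) follows as before.

In the pseudocode the line-search model comes from the preceding iteration, so $B_k\in\mathcal F_{k-1}$. This event is disjoint from $I_k\cap J_k$. The first inequality of (A3) therefore forces $B_k\cap\{T_\varepsilon>k\}$ to have probability zero, and Theorem 3.3 holds unchanged.

**The initial direction.** The pseudocode takes $d_0\in\partial f_0(0)$, without a minus sign. Since $f_0$ is differentiable at $0$, its first iteration then has $g_1=d_0$ and hence $d_1=0$. On this reading $T_\varepsilon\le1$ and (1.2) is immediate. We regard the sign as a misprint. The proof in §3 does not depend on how the directions are chosen.

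**The size of $\kappa$.** The sample-size result [8, Theorem 3.3] assumes that $\kappa>4L_f/\delta_{\min}$ and that the models are $L_f$-Lipschitz. Together with (2.1), this gives $\varepsilon\ge4n\kappa\delta_{\min}>16nL_f\ge\|d_0\|$. Then $T_\varepsilon=0$, and (1.2) is again immediate. Our Theorem 3.3 places no such restriction on $\kappa$.
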